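\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\ep}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\vp}{\varphi}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\supp}{supp}

\title{Uniqueness in multi-period martingale optimal transport\\ when all dates interact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider martingale optimal transport (MOT) on the line for costs in which every pair of dates interacts. Pass and Hiew proved uniqueness for certain three-period problems of this kind, always with a discrete middle marginal. We prove a uniqueness theorem in which the first marginal is non-atomic and the other two are arbitrary compactly supported measures. It applies to martingale Spence--Mirrlees costs combined with a sufficiently large forward start straddle, and the optimizer lies on four graphs. The theorem extends to $n$ periods under a condition on the supports which cannot be omitted. Without the straddle, we determine exactly which middle marginals give uniqueness for the costs $f(x,y)z^2$ of Pass and Hiew: those supported on at most four points. We also make their limit theorem for a vanishing interaction quantitative. For smooth Spence--Mirrlees costs and a middle marginal with bounded density, the linearized price bound has error $O(\ep^{3/2})$, and this exponent is sharp.

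We apply these results to the third moment of a sum of prices, where uniqueness can fail for absolutely continuous marginals, and to a basket of straddles.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Vanilla option prices determine the risk neutral law of an asset at each maturity, but not the joint law across maturities. The extreme prices of a path-dependent claim are therefore found by optimizing over all martingales with the given marginals \cite{BHP}. One would like to know whether the extremal model is unique and what it looks like.

For two dates and a non-atomic first marginal, the optimizer is unique and lies on two graphs, both for costs of martingale Spence--Mirrlees type \cite{BJ,HLT} and for the straddle cost $-|y-x|$ \cite{HN}, \cite[Theorem 7.3]{BJ}; see also \cite{JS}. With more dates, sums of costs between consecutive dates reduce to two-period problems \cite{HLT,PH}. Spence--Mirrlees costs linking each date only to the first are treated by Nutz, Stebegg and Tan \cite{NST}. Payoffs of the running maximum and other problems related to Skorokhod embeddings are studied in \cite{HOST,BCH}.

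When all pairs of dates interact, the closest results we know are those of Pass and Hiew \cite{PH}, for three variables $x,y,z$ with laws $\mu_X,\mu_Y,\mu_Z$. They characterize the limit points of optimizers for
\begin{equation}\label{eq:ceps}
c_\ep=c_1(x,y)+c_2(y,z)+\ep c_3(x,z)
\end{equation}
as $\ep\to0$, and use this to linearize the price bound \cite[Theorem 3.1, Remark 3.3]{PH}. For the full problem they prove uniqueness, under further hypotheses, when $\mu_Y$ has two atoms, when $\mu_Y$ has three atoms and $c=f(x,y)z^2$, and when $\mu_X$ and $\mu_Y$ are both discrete \cite[Theorems 4.2, 4.5, 4.8]{PH}. This leaves open the full problem for every non-discrete middle marginal and for more than three dates, as well as the accuracy of the linearization.

\subsection{Problem Formulation}

Let $\mu_1,\dots,\mu_n$ be compactly supported probability measures on $\R$, increasing in convex order. We write $X_i=\supp\mu_i$, $J_i$ for its convex hull and $|J_i|$ for the length of $J_i$. Then $J_1\subset\dots\subset J_n$. Let $\Pi_M$ be the set of laws of martingales $(x_1,\dots,x_n)$ with these marginals. For a continuous cost $c$ on $J=J_1\times\dots\times J_n$, the problem is
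\begin{equation}\label{eq:P}
\min_{\pi\in\Pi_M}\int c\,d\pi .
\end{equation}
By \cite[Section 1.5]{BHP}, the minimum is attained, and it equals the supremum of $\sum_i\int u_i\,d\mu_i$ over continuous functions $u_i,\Delta_i$ satisfying
\begin{equation}\label{eq:D}
\sum_{i=1}^nu_i(x_i)+\sum_{i=1}^{n-1}\Delta_i(x_1,\dots,x_i)(x_{i+1}-x_i)\le c\quad\text{on }J.
\end{equation}
We will not need this supremum to be attained.

A function is \emph{neutral} if its integral is constant on $\Pi_M$. Functions of a single variable and polynomials of degree at most two are neutral. A function $\Phi(s,t)$ is of \emph{martingale Spence--Mirrlees type} if $\Phi(s',\cdot)-\Phi(s,\cdot)$ is strictly concave for $s<s'$. We call date $i$ \emph{separated} if $X_i\cap J_{i-1}=\emptyset$. The third date is assumed to be separated in \cite[Theorems 4.2, 4.5]{PH}.

\subsection{Our Contributions}

Our main result, Theorem \ref{thm:main}, gives uniqueness and a binomial tree structure for a class of $n$-period costs in which all dates interact, with no discreteness assumption. For $n=3$ it covers
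\[
-a|y-x|+c_1(x,y)+c_2(y,z)+c_3(x,z),
\]
where the $c_i$ are $C^2$, $c_2$ and $c_3$ are of martingale Spence--Mirrlees type, and $a$ exceeds an explicit constant. Here $\mu_X$ need only be non-atomic, and $\mu_Y,\mu_Z$ are arbitrary. For $n\ge4$ we require dates $3,\dots,n-1$ to be separated. This is restrictive, but the theorem is false without it (Remark \ref{rem:four}).

The straddle term cannot be removed. Theorem \ref{thm:atoms} shows that \cite[Theorem 4.5]{PH} remains true with four atoms, for a larger class of costs, and fails for \emph{every} $\mu_Y$ with five or more points in its support.

For smooth Spence--Mirrlees costs and any non-atomic $\mu_Y$, Theorem \ref{thm:rate} shows that all optimizers for \eqref{eq:ceps} approach one explicit martingale at an explicit rate. If $\mu_Y$ has a bounded density, the linearization has error $O(\ep^{3/2})$, and the exponent cannot be improved. For the upper price of a basket of straddles with separated dates, the linearization has no error at all (Proposition \ref{prop:straddle}).

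The proof of the main theorem eliminates the dates one at a time by taking convex envelopes, and shows that a form of submodularity survives each step, whatever the dual variables are. Iterated envelopes appear in the duality theorem of Sester \cite{Sester}. The use of submodularity is modelled on Topkis \cite{Topkis} and on Carlier's treatment of classical multi-marginal transport \cite{Carlier}. Our counterexamples are martingale analogues of the non-unique solutions with high-dimensional support known in that setting \cite{Pass}.

\subsection{Structure of the Paper}

Section 2 contains an exchange lemma and a submodularity lemma for convex envelopes. Section 3, which is independent of the others, treats the limit $\ep\to0$. The results on the full problem are proved in Section 4. Section 5 returns to the two payoffs priced in \cite{PH}.

\section{Preliminary definitions and results}

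For $p<t<q$ we always write $t=\la p+(1-\la)q$, and set
\[
[f](p,t,q)=f(t)-\la f(p)-(1-\la)f(q).
\]
This vanishes for affine $f$ and is positive for strictly concave $f$.

Given $\pi\in\Pi_M$ and a history $h=(x_1,\dots,x_{i-1})$, let $\ka_h$ be the conditional law of $x_i$. Let $T_-(h)$ and $T_+(h)$ be the smallest and largest points of its support. We call $\ka_h$ \emph{binomial} if it is concentrated on $\{T_-(h),T_+(h)\}$.

\subsection{Convex envelopes and optimality consequences}

For $\phi\in C(X_i)$ and $b\in J_i$, define
\[
E_i(\phi;b)=\min\Big\{\int\phi\,d\theta:\ \theta\in\cP(X_i),\ \int t\,\theta(dt)=b\Big\}.
\]
This is the convex envelope of $\phi$, that is, the supremum of its affine minorants, evaluated at $b$. The minimum is attained by a measure with at most two atoms. The envelope is continuous in $b$, and it is monotone and $1$-Lipschitz in $\phi$ for the uniform norm. It is affine in $b\in J_{i-1}$ if date $i$ is separated.

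For continuous $u=(u_2,\dots,u_n)$, define continuous functions $V_i=V_i^u$ on $J_1\times\dots\times J_i$ by
\[
V_n=c,\qquad V_{i-1}(h)=E_i\big(V_i(h,\cdot)-u_i;\,x_{i-1}\big).
\]
The next result plays the role of the variational lemma \cite[Lemma 1.11]{BJ}.

\begin{lemma}\label{lem:exchange}
\textbf{(Exchange lemma)} Let $\pi$ solve \eqref{eq:P} and let $2\le i\le n$. There is a Borel set $\Lambda_i\subset X_1\times\dots\times X_{i-1}$ of full measure, on which $\ka_h\in\cP(X_i)$ has barycenter $x_{i-1}$, such that for all $h,h'\in\Lambda_i$,
\[
\inf_u\,\big[V_i^u(h',\cdot)-V_i^u(h,\cdot)\big](p,t,q)\le0
\]
for $\ka_h\otimes\ka_{h'}\otimes\ka_h$ almost every $(p,t,q)$ with $p<t<q$.
\end{lemma}

\begin{proof}
The functions $s_i^u(h)=\int(V_i(h,\cdot)-u_i)\,d\ka_h-V_{i-1}(h)$ are non-negative almost everywhere, and
\[
\sum_{i=2}^n\int s_i^u\,d\pi=\int c\,d\pi-\int V_1\,d\mu_1-\sum_{i=2}^n\int u_i\,d\mu_i .
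\]
If \eqref{eq:D} holds, backward induction gives $V_i\ge\sum_{j\le i}u_j+\sum_{j<i}\Delta_j\cdot(x_{j+1}-x_j)$, so $V_1\ge u_1$. By duality, the sum above tends to $0$ along some sequence $u^N$. After passing to a subsequence, $s_i^{u^N}\to0$ on a Borel set $\Lambda_i$ of full measure, which we choose so that the condition on $\ka_h$ holds.

For $h\in\Lambda_i$, take an affine minorant of $V_i^{u^N}(h,\cdot)-u_i^N$ on $X_i$ whose value at $x_{i-1}$ is within $1/N$ of the envelope. Let $e_h^N\ge0$ be the function minus this minorant. Then $e_h^N\to0$ in $L^1(\ka_h)$. Given $h,h'$, pass to a further subsequence along which $e_h^N\to0$ $\ka_h$-a.e.\ and $e_{h'}^N\to0$ $\ka_{h'}$-a.e. For $u=u^N$, the bracket in the statement equals
\[
[e_{h'}^N-e_h^N](p,t,q)\le e_{h'}^N(t)+\la e_h^N(p)+(1-\la)e_h^N(q),
\]
and the right hand side tends to $0$ for almost every triple.
\end{proof}

\begin{lemma}\label{lem:last}
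Let $\pi$ solve \eqref{eq:P}. If $h,h'\in\Lambda_n$ and $c(h',\cdot)-c(h,\cdot)$ is strictly concave, then
\begin{equation}\label{eq:left}
\ka_{h'}\big((T_-(h),T_+(h))\big)=0 .
\end{equation}
If $(h_x)_{x\in A}$, $A\subset\R$, is a family in $\Lambda_n$ such that $c(h_{x'},\cdot)-c(h_x,\cdot)$ is strictly concave whenever $x<x'$, then $\ka_{h_x}$ is binomial for all but countably many $x$.
\end{lemma}

\begin{proof}
Since $V_n=c$, Lemma \ref{lem:exchange} shows that $\{p<t<q\}$ is null for $\ka_h\otimes\ka_{h'}\otimes\ka_h$. This gives \eqref{eq:left}. If $\ka_{h_x}$ is not binomial, it charges an interval with rational endpoints contained in $(T_-(h_x),T_+(h_x))$. By \eqref{eq:left}, no $\ka_{h_{x'}}$ with $x'>x$ charges that interval. Distinct such $x$ therefore give distinct intervals.
\end{proof}

We also record the standard averaging argument.

\begin{lemma}\label{lem:mid}
Suppose $\pi^0,\pi^1\in\Pi_M$ give the same law to $(x_1,\dots,x_{i-1})$, and that under $\frac12(\pi^0+\pi^1)$ the conditional law of $x_i$ is almost surely binomial. Then they give the same law to $(x_1,\dots,x_i)$.
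\end{lemma}

\begin{proof}
Almost surely, $\frac12(\ka_h^0+\ka_h^1)$ is concentrated on at most two points. Two probability measures on these points with the same barycenter coincide.
\end{proof}

\subsection{Submodularity of convex envelopes}

If date $i$ is separated, let $X_i^-$ and $X_i^+$ be the parts of $X_i$ to the left and to the right of $J_{i-1}$, and let $\chi_i=\pm1$ on $X_i^\pm$. Let $\cH_i$ be the convex cone of $f\in C(X_i)$ such that
\begin{equation}\label{eq:cone}
\chi_i(t)\,[f](p,t,q)\ge0\qquad\text{for all }p\in X_i^-,\ q\in X_i^+,\ t\in X_i\cap(p,q).
\end{equation}
The function $\chi_i$ satisfies \eqref{eq:cone} strictly.

\begin{lemma}\label{lem:sub}
\textbf{(Submodularity lemma)} For every $\phi\in C(X_i)$, the inequality
\begin{equation}\label{eq:sub}
E_i(\phi+f+g;b')-E_i(\phi+g;b')\le E_i(\phi+f;b)-E_i(\phi;b)
\end{equation}
holds in each of the following cases:
\begin{enumerate}
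\item[(a)] $b\le b'$ lie in $J_i$, $f$ and $g$ are continuous and concave on $J_i$, and $f$ is non-increasing;
\item[(b)] date $i$ is separated, $b=b'\in J_{i-1}$, and $f,g\in\cH_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
By adding a small multiple of $-t^2$ or of $\chi_i$ to $g$ and passing to the limit, we may assume that $g$ is strictly concave in case (a), and satisfies \eqref{eq:cone} strictly in case (b). Fix $s\in[0,1]$ and set $\psi=\phi+sf$. Let $\theta$ and $\theta'$ attain $E_i(\psi;b)$ and $E_i(\psi+g;b')$, with supports $\{p,q\}$ and $\{p',q'\}$, where $p\le q$ and $p'\le q'$. We claim that
\begin{equation}\label{eq:claim}
\int f\,d\theta'\le\int f\,d\theta .
\end{equation}
The functions $s\mapsto E_i(\phi+sf+g;b')$ and $s\mapsto E_i(\phi+sf;b)$ are concave and Lipschitz. Where they are differentiable, their derivatives are the two sides of \eqref{eq:claim}. So \eqref{eq:sub} follows from the claim by integration.

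Suppose $t\in\{p',q'\}$ lies in $(p,q)$. Then $[\psi](p,t,q)\ge0$, since otherwise moving some mass from $p$ and $q$ to $t$ would improve $\theta$. Also $[\psi+g](p,t,q)\le0$, since otherwise the opposite move would improve $\theta'$. Hence $[g](p,t,q)\le0$. In the same way, $[g](p',t,q')\ge0$ if $t\in\{p,q\}$ lies in $(p',q')$.

In case (a), it follows that $\theta'$ does not charge $(p,q)$. If $p<q$, let $\ell$ be the affine function equal to $f$ at $p$ and $q$. It is non-increasing and $f\le\ell$ outside $(p,q)$, so $\int f\,d\theta'\le\ell(b')\le\ell(b)=\int f\,d\theta$. If $p=q$, Jensen's inequality gives $\int f\,d\theta'\le f(b')\le f(b)=\int f\,d\theta$.

In case (b), we have $p,p'\in X_i^-$ and $q,q'\in X_i^+$. The two inequalities for $[g]$ exclude $q'<q$ and $p'<p$, respectively. Let $\theta''$ be the probability measure on $\{p,q'\}$ with barycenter $b$. It is obtained from $\theta$ by splitting the atom at $q$ between $p$ and $q'$, so $\int f\,d\theta''\le\int f\,d\theta$ by \eqref{eq:cone}. It is also obtained from $\theta'$ by splitting the atom at $p'$ between $p$ and $q'$, so $\int f\,d\theta''\ge\int f\,d\theta'$, again by \eqref{eq:cone}.
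\end{proof}

\section{Sharp rates in the limiting three marginal problem}

In this section $n=3$ and $I=J_3$. We use three facts from \cite[Theorem 1.5, Corollary 1.6, Theorem 1.8]{BJ}. First, between two measures in convex order there is exactly one martingale coupling concentrated on a set that contains no points $(x,y^-),(x,y^+),(x',y')$ with $x<x'$ and $y^-<y'<y^+$. It is called the \emph{left-curtain coupling}. Second, its conditional laws are almost surely binomial if the first marginal is non-atomic. Third, it minimizes $\int\one_{x\le a}\vp(y)\,d\pi$ among martingale couplings, for every $a$ and every convex $\vp$.

Let $\pi_0\in\Pi_M$ be the Markov chain whose two steps are left-curtain couplings. Let $P(\ep)$ be the optimal value for $c_\ep=c_1+c_2+\ep c_3$, and set
\[
Q(\ep)=\int c_\ep\,d\pi_0,\qquad\omega(r)=\sup_{y\in\R}\mu_Y([y,y+r]).
\]

\subsection{Rate of convergence}

\begin{theorem}\label{thm:rate}
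Let $\mu_Y$ be non-atomic, and let $c_1,c_2\in C^3(I^2)$ satisfy $\partial_1\partial_2^2c_i\le-2\gamma<0$. There is $C=C(I,\gamma)$ such that for all $\pi\in\Pi_M$, $\psi\in C^4(I^3)$ and $0<r\le1$,
\begin{equation}\label{eq:stab}
\Big|\int\psi\,d(\pi-\pi_0)\Big|\le C\|\psi\|_{C^4}\Big(\omega(r)+\frac1{r^2}\int(c_1+c_2)\,d(\pi-\pi_0)\Big).
\end{equation}
Let $c_3\in C^4(I^3)$, possibly depending on all three variables. There is $C'$ such that for small $|\ep|$ and every optimizer $\pi_\ep$ for $c_\ep$,
\[
0\le Q(\ep)-P(\ep)\le C'|\ep|\,\omega\big(\sqrt{|\ep|}\big),\qquad
\Big|\int\psi\,d(\pi_\ep-\pi_0)\Big|\le C'\|\psi\|_{C^4}\,\omega\big(\sqrt{|\ep|}\big).
\]
In particular, $Q$ is the linearization of $P$ at $0$, and $Q-P=O(|\ep|^{3/2})$ if $\mu_Y$ has a bounded density.
\end{theorem}

\begin{proof}
Write $\langle F\rangle=\int F\,d(\pi-\pi_0)$, $D_1(a)=\langle\one_{x\le a}y^2\rangle$, $D_2(a)=\langle\one_{y\le a}z^2\rangle$ and $\delta=\int(D_1+D_2)\,da$. Both $D_i$ vanish for $a<\min I$ and for $a\ge\max I$. For convex $\vp$, the quantities $\langle\one_{x\le a}\vp(y)\rangle$ and $\langle\one_{y\le a}\vp(z)\rangle$ are non-negative. Hence, for all $\vp\in C^2(I)$,
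\begin{equation}\label{eq:Di}
|\langle\one_{x\le a}\vp(y)\rangle|\le\|\vp''\|_\infty D_1(a),\qquad|\langle\one_{y\le a}\vp(z)\rangle|\le\|\vp''\|_\infty D_2(a).
\end{equation}
We have $c_i(s,t)=c_i(\max I,t)-\int_I\one_{s\le a}\partial_1c_i(a,t)\,da$, and $-\partial_1c_i(a,t)-\gamma t^2$ is convex in $t$. Therefore $\langle c_0\rangle\ge\gamma\delta$, where $c_0=c_1+c_2$.

The same representation, applied in $x$ and in $y$, writes $\psi$ as a superposition of functions $\one_{x\le a}\one_{y\le a'}\vp(z)$ with $\|\vp\|_{C^2}\le\|\psi\|_{C^4}$. Each of $a,a'$ is either integrated over $I$ or equal to $\max I$. Every such $\vp$ is a difference of two convex non-decreasing functions with $C^2$ norms at most $C\|\vp\|_{C^2}$. Thus \eqref{eq:stab} will follow from
\begin{equation}\label{eq:goal}
|\langle\one_{x\le a}\one_{y\le a'}\vp(z)\rangle|\le C\big(\omega(r)+\delta/r+D_1(a)/r^2\big)
\end{equation}
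for convex non-decreasing $\vp$ with $\|\vp\|_{C^2(I)}\le1$. We extend $\vp$ to $\R$ along its tangents.

\emph{Step 1: the second transition.} Under $\pi_0$, each $y$ in a set $S$ of full measure moves to $T_-(y)$ and $T_+(y)$, and $T_\pm(y')\notin(T_-(y),T_+(y))$ for $y\le y'$ in $S$. Let $O_a$ be the union of the intervals $(T_-(y),T_+(y))$ over $y\in S$ with $y\le a$. Let $\vp_a$ be obtained by replacing $\vp$ with its chord on each component of $O_a$, a device also used in \cite[Lemma 2.8]{BJ}. Then $\vp_a\ge\vp$ is convex and non-decreasing, and it increases with $a$. So $g(y)=\vp_y(y)$ is non-decreasing. For $y\in S$, $g(y)$ is the conditional mean of $\vp(z)$ given $(x,y)$ under $\pi_0$.

Consider
\[
N_a(y,z)=\one_{y>a}\big(\vp_a(z)-\vp(z)\big)+\one_{y\le a}\big(\vp_a(z)-\vp_a(y)\big).
\]
Its $\pi_0$-integral is zero, because $T_\pm(y)\notin O_a$ for $y>a$, while $\vp_a$ is affine on $[T_-(y),T_+(y)]$ for $y\le a$. It differs from $\one_{y\le a}\vp(z)$ by a neutral function, so $\int N_a\,d\pi\le D_2(a)$ by \eqref{eq:Di}. Let $G(x,y)$ be the conditional mean of $\vp(z)$ under $\pi$. The conditional mean of $\vp_a(z)$ is at least $\max(G,\vp_a(y))$. Hence
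\[
\int\Big(\one_{y>a}(\vp_a(y)-G)^++\one_{y\le a}(G-\vp_a(y))^+\Big)d\pi\le D_2(a).
\]
For $|a-y|\le r$ we have $g(y-r)\le\vp_a(y)\le g(y+r)$. Integrating in $a$ gives
\[
r\int\Big((g(y-r)-G)^++(G-g(y+r))^+\Big)d\pi\le\delta .
\]
Consequently, using Fubini's theorem for the measure $dg$,
\begin{equation}\label{eq:strong}
\int|G-g(y)|\,d\pi\le\frac\delta r+\int\big(g(y+r)-g(y-r)\big)\,d\mu_Y\le\frac\delta r+C\omega(r).
\end{equation}

\emph{Step 2: the first transition.} By \eqref{eq:strong}, it is enough to prove \eqref{eq:goal} with $g(y)$ in place of $\vp(z)$. The function $\one_{y\le a'}g(y)$ has total variation at most $C$ on $I$. Off a countable set, it is therefore a constant plus a signed superposition, of total mass at most $C$, of functions $\one_{y>s}$. Approximate $\one_{y>s}$ by a smooth function with values in $[0,1]$ which agrees with it outside $[s,s+r]$ and has second derivative bounded by $C/r^2$. Then \eqref{eq:Di} gives
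\[
|\langle\one_{x\le a}\one_{y>s}\rangle|\le2\omega(r)+CD_1(a)/r^2 .
\]
This proves \eqref{eq:goal}, and hence \eqref{eq:stab}.

\emph{Step 3: optimizers.} Take $\pi=\pi_\ep$. If $\ep=0$, let $r\to0$ in \eqref{eq:stab}. Otherwise set $K=1+C\|c_3\|_{C^4}$ and $r^2=2K|\ep|$. By \eqref{eq:stab},
\[
0\le Q(\ep)-P(\ep)=-\langle c_0\rangle-\ep\langle c_3\rangle\le K|\ep|\omega(r)-\tfrac12\langle c_0\rangle .
\]
This bounds $Q-P$ and also gives $\langle c_0\rangle\le r^2\omega(r)$, which we insert into \eqref{eq:stab}. Since $\omega$ is non-decreasing and subadditive, $\omega(r)$ is at most a constant times $\omega(\sqrt{|\ep|})$.
\end{proof}

\subsection{Optimality of the exponent}

\begin{proposition}
Let $c_\ep=-xy^2-yz^2-\ep xz^2$. There are marginals, with $\mu_Y$ uniform on an interval, for which $Q(\ep)-P(\ep)\ge\ep^{3/2}$ whenever $0<\ep\le1/4$.
\end{proposition}

\begin{proof}
Let $\mu_Y$ be uniform on $[-1,7]$ and $\mu_X=\frac1{16}\mathrm{Leb}|_{[-1,1]}+\frac78\delta_{24/7}$. The left-curtain coupling leaves the points of $[-1,1]$ in place and spreads the atom over the rest of $\mu_Y$. Next send $y\le0$ to $\pm8$ and $y>0$ to $\pm9$ with martingale weights, and let $\mu_Z$ be the resulting law. This is also a left-curtain coupling, and the conditional mean of $z^2$ is $64+17\cdot\one_{y>0}$.

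For $r\le1/2$, modify the first step by sending each $x\in(0,r)$ to $x\pm r$ with equal probabilities. This adds the density $\frac1{32}(\one_{(-r,0)}-2\cdot\one_{(0,r)}+\one_{(r,2r)})$ to the law of $y$. That density has zero mass and zero first moment, and we subtract it from the target of the atom, which stays non-negative. Keeping the second transition, we obtain $\pi\in\Pi_M$ with
\[
\langle xy^2\rangle=-\frac{r^3}{16}\Big(\frac{24}7-\frac r2\Big),\qquad\langle yz^2\rangle=0,\qquad\langle xz^2\rangle=\frac{17r}{32}\Big(\frac{24}7-\frac r2\Big).
\]
Taking $r=\sqrt\ep$ gives $Q(\ep)-P(\ep)\ge-\langle c_\ep\rangle\ge\frac{45}{32}\ep^{3/2}$.
\end{proof}

\section{Structural results for the full problem}

\subsection{Uniqueness of the optimal coupling for general marginals}

Let $n\ge3$, $m\in\{n-1,n\}$ and $k\in C^2(J)$. We consider
\begin{equation}\label{eq:cost}
c(x)=k(x)-\sum_{1\le j<i\le m}a_{ji}|x_i-x_j|,
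\end{equation}
and set $\beta_j=\sum_{l\ne j}|J_l|\,\|\partial_j\partial_lk\|_\infty$. Our hypotheses are as follows.
\begin{enumerate}
\item[B1] $\mu_1$ is non-atomic, and every date $i$ with $3\le i\le m$ is separated.
\item[B2] For $j<i\le m$, we have $a_{ji}>\beta_j$ and $a_{ji}\ge\beta_j+\sum_{l=i+1}^ma_{jl}$.
\item[B3] If $m=n-1$, then $\partial_jk$ is concave in $x_n$ for every $j<n$, and strictly so for $j=1$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Under B1--B3, problem \eqref{eq:P} with cost \eqref{eq:cost} has a unique solution. Its conditional laws are almost surely binomial at every date. It is concentrated on at most $2^{n-1}$ graphs over $x_1$, along each of which $x_2,\dots,x_m$ are non-decreasing.
\end{theorem}

For example, $m=n$, $k=0$ and $a_{ji}=2^{j-i}$ satisfy B2 and B3 for every $n$. When $n=3$ and $m=2$, no date has to be separated, which gives the following special case.

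\begin{corollary}\label{cor:three}
Let $\mu_X$ be non-atomic and let $\mu_Y,\mu_Z$ be arbitrary. Let $c_1,c_2,c_3$ be $C^2$, with $\partial_yc_2$ concave and $\partial_xc_3$ strictly concave in $z$. If
\[
a>|J_2|\,\|\partial_x\partial_yc_1\|_\infty+|J_3|\,\|\partial_x\partial_zc_3\|_\infty,
\]
then the cost $-a|y-x|+c_1(x,y)+c_2(y,z)+c_3(x,z)$ has a unique optimizer, and it is concentrated on four graphs over $x$.
\end{corollary}

We begin with a normalization. A \emph{$j$-quotient} of a function is its difference quotient between two values $x_j<x_j'$, viewed as a function of the remaining variables. A function is \emph{submodular} if, for every $j$, its $j$-quotients are non-increasing in each remaining variable.

Subtracting $\sum_{j<l}\|\partial_j\partial_lk\|_\infty x_jx_l$ from $k$ makes it submodular and at most doubles the bounds on its mixed derivatives. By also subtracting functions of single variables, we arrange that $\partial_jk=0$ when all the other variables are at the midpoints of their intervals. These changes are neutral and preserve B3. Keeping the original constants $\beta_j$, we may thus assume that
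\[
k\text{ is submodular and }|\partial_jk|\le\beta_j\text{ for all }j .
\]

If date $i$ is separated and $\theta\in\cP(X_i)$ has barycenter in $J_{i-1}$, then $\theta(X_i^\pm)\ge\mathrm{dist}(X_i,J_{i-1})/|J_i|$. So there is $\vartheta\in(0,1)$ such that $|\int\chi_i\,d\theta|\le\vartheta$ for all such $\theta$ and all $3\le i\le m$. By B2,
\[
L_{ji}:=\beta_j+\vartheta\sum_{l=i+1}^ma_{jl}<a_{ji}\qquad(j<i\le m).
\]
For $2\le i\le m$, put
\[
W_i=V_i+\sum_{j<l\le i}a_{jl}|x_l-x_j|,\qquad F_i=W_i-\sum_{j<i}a_{ji}|x_i-x_j| .
\]
Note that $F_i-V_i$ does not depend on $x_i$. The constants in the next lemma are independent of $u$.

\begin{lemma}\label{lem:induct}
For every $u$ and all $j<i\le m$, the following hold.
\begin{enumerate}
\item[(i)] $W_i$ is submodular in $(x_1,\dots,x_{i-1})$.
\item[(ii)] Let $g$ be a $j$-quotient of $W_i$, viewed as a function of $x_i\in J_i$ alone, and let $t\in J_i$. There is an affine $\ell$ with $|\ell|\le L_{ji}$ on $J_i$ such that $g(t)=\ell(t)$, $g\ge\ell$ to the left of $t$, and $g\le\ell$ to the right of $t$. In particular, $|g|\le L_{ji}$.
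\item[(iii)] Let $G$ be a $j$-quotient of $F_i$ between $x_j<x_j'$, viewed as a function of $x_i$ alone, and let $p<t<q$ in $J_i$. Then
\begin{align*}
{[G]}(p,t,q)&\ge2\la(a_{ji}-L_{ji})&&\text{if }p\le x_j\text{ and }x_j'\le t,\\
{[G]}(p,t,q)&\le-2(1-\la)(a_{ji}-L_{ji})&&\text{if }t\le x_j\text{ and }x_j'\le q .
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that (ii) implies (iii). We have $G=g+a_{ji}S$, where $S=-1$ on $(-\infty,x_j]$ and $S=1$ on $[x_j',\infty)$. Thus $[S]=2\la$ in the first case and $[S]=-2(1-\la)$ in the second. With $\ell$ as in (ii),
\[
[g]=[g-\ell]=-\la(g-\ell)(p)-(1-\la)(g-\ell)(q),
\]
which lies between $-2\la L_{ji}$ and $2(1-\la)L_{ji}$. This gives (iii).

We prove (i) and (ii) by downward induction on $i$, using the following observation. Let $F(h,t)$ be submodular in $h$. For $j<l$, let $h^j,h^l,h^{jl}$ be obtained from $h$ by raising coordinate $j$, coordinate $l$, or both. For a continuous $v$, put
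\[
\phi=F(h,\cdot)-v,\qquad f_j=F(h^j,\cdot)-F(h,\cdot),\qquad f_l=F(h^l,\cdot)-F(h,\cdot).
\]
Then $F(h^{jl},\cdot)-v\le\phi+f_j+f_l$. Since envelopes are monotone, \eqref{eq:sub} for $(f,g)=(f_j,f_l)$ implies the submodular inequality for the envelopes at these four histories.

\emph{The case $i=m$.} We claim that $W_m$ is submodular in all its variables, and $\beta_j$-Lipschitz in $x_j$ for $j<m$. If $m=n$, then $W_m=k$. If $m=n-1$, then $W_m(h)=E_n(k(h,\cdot)-u_n;x_{n-1})$, and the Lipschitz bound is clear. Apply the observation to $F=k$. The functions $f_j,f_l$ are concave by B3, and non-increasing since $k$ is submodular. Raising $x_j$ leaves the barycenter $x_{n-1}$ unchanged because $j\le n-2$, and raising $x_l$ does not lower it. So Lemma \ref{lem:sub}(a) proves the claim. Now (i) holds, and (ii) holds with the constant function $\ell=g(t)$.

\emph{From $i\ge3$ to $i-1$.} For $h\in J_1\times\dots\times J_{i-1}$ and $b\in J_{i-1}$, let
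\[
\widetilde W(h;b)=E_i\big(F_i(h,\cdot)-u_i;b\big),\qquad\text{so that }W_{i-1}(h)=\widetilde W(h;x_{i-1}).
\]
By (i), $F_i$ is submodular in $h$. By (iii) and the separation of date $i$, its $j$-quotients belong to $\cH_i$ for all $j<i$. The observation and Lemma \ref{lem:sub}(b) show that $\widetilde W(\cdot\,;b)$ is submodular for each $b$. This gives (i) for $i-1$.

Fix $j\le i-2$, two values $x_j<x_j'$, and the other variables among $x_1,\dots,x_{i-2}$. Let $\ell_t(b)$ be the corresponding $j$-quotient of $\widetilde W(x_1,\dots,x_{i-2},t;b)$. It is affine in $b$ by separation, and non-increasing in $t$ by submodularity. It lies between the infimum and the supremum of $\int G\,d\theta$ over $\theta\in\cP(X_i)$ with barycenter $b$, where $G$ is the corresponding $j$-quotient of $F_i$. By (ii), $|G-a_{ji}\chi_i|\le L_{ji}$ on $X_i$. Hence
\[
|\ell_t(b)|\le L_{ji}+\vartheta a_{ji}=L_{j,i-1}.
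\]
The $j$-quotient of $W_{i-1}$ is $s\mapsto\ell_s(s)$. It is at least $\ell_t(s)$ for $s\le t$ and at most $\ell_t(s)$ for $s\ge t$. This is (ii) for $i-1$, with $\ell=\ell_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\pi$ be any optimizer and let $2\le i\le m$. Take distinct $h,h'\in\Lambda_i$ with $h\le h'$ coordinatewise, and denote their last coordinates by $b\le b'$. We claim that
\begin{equation}\label{eq:mono}
\ka_{h'}\big([b',T_+(h))\big)=0,\qquad\ka_h\big((T_-(h'),b]\big)=0 .
\end{equation}
Let $p<t<q$ in $X_i$ satisfy $p\le b$ and $b'\le t$. Then $p\le x_j$ and $x_j'\le t$ for all $j<i$; this is immediate for $i=2$ and follows from separation for $i\ge3$. Passing from $h$ to $h'$ one coordinate at a time, Lemma \ref{lem:induct}(iii) gives
\[
\inf_u\big[V_i^u(h',\cdot)-V_i^u(h,\cdot)\big](p,t,q)\ge2\la\sum_{j<i}(a_{ji}-L_{ji})(x_j'-x_j)>0 .
\]
By Lemma \ref{lem:exchange}, these triples form a null set for $\ka_h\otimes\ka_{h'}\otimes\ka_h$. But $\ka_h$ charges $(-\infty,b]$, and it charges $(t,\infty)$ for each $t<T_+(h)$. The first identity in \eqref{eq:mono} follows. The second follows in the same way from the triples with $t\le b$ and $b'\le q$, by applying Lemma \ref{lem:exchange} with $h$ and $h'$ interchanged. Since $\ka_{h'}$ charges $[b',\infty)$ and $\ka_h$ charges $(-\infty,b]$, \eqref{eq:mono} implies $T_\pm(h)\le T_\pm(h')$.

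Suppose inductively that the law of $(x_1,\dots,x_{i-1})$ is concentrated on at most $2^{i-2}$ graphs $\{h_x:x\in A\}$, where $A\subset X_1$ is Borel, $h_x$ has first coordinate $x$, and $x\mapsto h_x$ is non-decreasing. This is trivial for $i=2$. We may assume that the graphs lie in $\Lambda_i$. On each of them $x\mapsto T_\pm(h_x)$ is non-decreasing. So, for all but countably many $x\in A$,
\[
T_+(h_x)=\sup_{x'\in A,\,x'<x}T_+(h_{x'}),\qquad T_-(h_x)=\inf_{x'\in A,\,x'>x}T_-(h_{x'}).
\]
For these $x$, \eqref{eq:mono} shows that $\ka_{h_x}$ does not charge $(T_-(h_x),T_+(h_x))$. The exceptional $x$ are negligible because $\mu_1$ is non-atomic. Hence $\ka_h$ is almost surely binomial, and the non-decreasing graphs $x\mapsto(h_x,T_\pm(h_x))$ carry the law of $(x_1,\dots,x_i)$. This completes the induction up to date $m$.

If $m=n-1$, B3 shows that $c(h_{x'},\cdot)-c(h_x,\cdot)$ is strictly concave for $x<x'$ along each graph. By Lemma \ref{lem:last}, the last conditional law is almost surely binomial too.

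Every optimizer thus has the stated structure. This includes the average of any two optimizers, so Lemma \ref{lem:mid}, applied for $i=2,\dots,n$, gives uniqueness.
\end{proof}

\subsection{Uniqueness for $|\supp\mu_Y|\le4$ and its failure for $|\supp\mu_Y|\ge5$}

We now take $n=3$ and drop the straddle. The setting of \cite[Theorem 4.5]{PH} is $c=f(x,y)z^2$ with $\partial_xf,\partial_yf<0$, with $\mu_X$ absolutely continuous on an interval, and with $\mu_Z$ non-atomic on two intervals on either side of $J_2$. The following theorem determines all $\mu_Y$ for which these hypotheses imply uniqueness.

\begin{theorem}\label{thm:atoms}
\begin{enumerate}
\item[(a)] Suppose $|\supp\mu_Y|\le4$, $\mu_X$ and $\mu_Z$ are non-atomic, and the third date is separated. Let $c=c_1(x,y)+\Phi(w(x,y),z)$, where $c_1,\Phi,w$ are continuous, $w$ is strictly increasing in each variable, and $\Phi$ is of martingale Spence--Mirrlees type. Then the optimizer is unique.
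\item[(b)] Let $\mu_Y$ be any compactly supported probability measure with $|\supp\mu_Y|\ge5$. There are $\eta>0$, a uniform law $\mu_X$ on an interval, and an absolutely continuous $\mu_Z$ supported on two intervals on either side of $J_2$, such that the cost $-(x+\eta y)z^2$ has infinitely many optimizers.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Let $\pi^0,\pi^1$ be optimizers and let $\pi$ be their average. Lemma \ref{lem:last}, applied with $y$ fixed at each atom, shows that the last conditional law of $\pi$ is almost surely binomial. By Lemma \ref{lem:mid}, it suffices to show that $\pi^0$ and $\pi^1$ give the same law to $(x,y)$.

Take $h,h'\in\Lambda_3$ with $w(h)<w(h')$, and $z\in\supp\ka_h$, $z'\in\supp\ka_{h'}$. By \eqref{eq:left}, we have $z\le z'$ if both lie in $X_3^+$, and $z\ge z'$ if both lie in $X_3^-$. So only countably many $z$ are paired with more than one value of $w$. As $\mu_Z$ is non-atomic, $w$ is $\pi$-almost surely a function of $z$, monotone on each side. Hence $(w,z)$ has the same law under $\pi^0$ and $\pi^1$. By the martingale property, the integrals of $\alpha(w)$ and of $y\alpha(w)$ agree for every continuous $\alpha$.

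Write the difference of the two laws of $(x,y)$ as $\sum_{j=1}^4\sigma_j\otimes\delta_{y_j}$, with $y_1<\dots<y_4$ in $J_2$. Let $\tau_j$ be the image of $\sigma_j$ under $w(\cdot,y_j)$. The constraints defining $\Pi_M$ and the preceding paragraph give
\[
\sum_j\sigma_j=\sum_jy_j\sigma_j=0,\qquad\sum_j\tau_j=\sum_jy_j\tau_j=0 .
\]
Thus, on any open set where two of the $\sigma_j$ vanish, all four do, and likewise for the $\tau_j$.

Suppose the $\sigma_j$ are not all zero, and let $x_*$ be the smallest point of the union of their supports. Then $\tau_3$ and $\tau_4$ vanish on $(-\infty,w(x_*,y_3))$, so $\tau_1$ and $\tau_2$ vanish there too. This half-line contains $w(x_*,y_1)$ and $w(x_*,y_2)$, and each $w(\cdot,y_j)$ is continuous and injective. Hence $\sigma_1$ and $\sigma_2$ vanish near $x_*$. So do $\sigma_3$ and $\sigma_4$, which contradicts the choice of $x_*$.
\end{proof}

\begin{proof}[Proof of (b)]
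Let $\bar y$ and $v$ be the mean and variance of $\mu_Y$. Let $\mu_X$ be uniform on an interval $J_1$ centred at $\bar y$, short enough that $1+(x-\bar y)(y-\bar y)/v\ge\frac12$ on $J_1\times J_2$. This density with respect to $\mu_X\otimes\mu_Y$ defines a martingale coupling $\rho$.

Put $w=x+\eta y$. Call a non-zero signed measure \emph{invisible} if it annihilates
\begin{equation}\label{eq:invisible}
\alpha(y),\quad\alpha(x),\quad y\alpha(x),\quad\alpha(w),\quad y\alpha(w)\qquad\text{for all continuous }\alpha .
\end{equation}
We construct an invisible $\sigma=s(x,y)\,dx\,\mu_Y(dy)$ on $J_1\times J_2$ with $s$ bounded.

For $\xi\in\R$, let $e_1,\dots,e_5$ be the functions $1,\ y,\ e^{\xi\eta y},\ ye^{\xi\eta y},\ y^2$. If $\xi\ne0$, Rolle's theorem shows that a non-trivial combination has at most four zeros. So they are linearly independent in $L^2(\mu_Y)$. Let $\Xi(\xi,y)$ be the determinant with rows $(\int e_je_l\,d\mu_Y)_{l\le5}$ for $j=1,\dots,4$, and last row $(e_l(y))_{l\le5}$. Then $\Xi(\xi,\cdot)$ is orthogonal to $e_1,\dots,e_4$ in $L^2(\mu_Y)$. It is non-zero for $\xi\ne0$, since its coefficient of $e_5$ is a positive Gram determinant.

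Let $M=\max_{J_2}|y|$. As a function of $\xi$, each entry of the determinant is the Laplace transform of a signed measure on $[-2\eta M,2\eta M]$. Therefore $\Xi(\xi,y)=\int e^{\xi x}\,\nu_y(dx)$, where the signed measures $\nu_y$ are supported in $[-10\eta M,10\eta M]$, are uniformly bounded, and depend weakly continuously on $y\in J_2$. Choose a smooth $\zeta\ne0$ with $\int\zeta=0$, supported in the interior of $J_1$, and set $s(\cdot,y)=\zeta*\nu_y$. For small $\eta$ this is supported in $J_1$, and
\[
\int e^{\xi x}s(x,y)\,dx=\Xi(\xi,y)\int e^{\xi x}\zeta(x)\,dx .
\]
So $\sigma\ne0$. Taking $\xi=0$ shows that $\sigma$ annihilates every $\alpha(y)$. By orthogonality it annihilates the other four functions in \eqref{eq:invisible} for exponential $\alpha$, and hence for all $\alpha$ by the Stone--Weierstrass theorem.

For small $|t|$, the measures $\rho+t\sigma$ are distinct martingale couplings of $\mu_X$ and $\mu_Y$. Fix a large $R$ and extend each of them by
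\[
z=\pm\sqrt{R+w}\quad\text{with probabilities}\quad\frac12\Big(1\pm\frac y{\sqrt{R+w}}\Big).
\]
The extensions are martingales, and by \eqref{eq:invisible} they all have the same third marginal $\mu_Z$. This marginal has the required form, since for small $\eta$ the law of $w$ is absolutely continuous and its support is an interval. Finally, $-2wz^2$ differs from $(z^2-R-w)^2$ by a neutral function. The latter is non-negative and vanishes almost surely under each extension, so all of them are optimal.
\end{proof}

When $w=x+y$, there is a simpler invisible measure, namely the one with Lebesgue density
\begin{equation}\label{eq:s}
s=\partial_x\partial_y^2(\partial_x-\partial_y)^2\zeta,\qquad0\ne\zeta\in C_c^\infty(\R^2).
\end{equation}
Indeed, this operator is injective on $C_c^\infty$ and kills the functions \eqref{eq:invisible} for smooth $\alpha$.

\begin{remark}\label{rem:four}
The separation in B1 cannot be dropped, however the weights $a_{ji}$ are chosen. Take $n=4$, $m=3$, $w=x_1+x_2+x_3$ and $k=-wx_4^2$. Let $\mu_1$ be uniform on $[-1,1]$, $\mu_2=\frac12(\delta_{-3}+\delta_3)$, and $\mu_3$ uniform on $[-4,-2]\cup[2,4]$. Under any martingale coupling, $x_3\one_{x_2=3}$ and $x_3^+$ both have mean $3/2$, so $x_3$ has the sign of $x_2$. Thus $|x_i-x_1|=x_2(x_i-x_1)/3$ for $i=2,3$, and $|x_3-x_2|=\big||x_3|-3\big|$. All the straddles are therefore neutral.

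Start from the Markov martingale with these three marginals. On $\{x_2=3\}$ the density of $(x_1,x_3)$ is bounded below on $[-1,1]\times[2,4]$, so we may add to it any small multiple of \eqref{eq:s}, with $\zeta$ supported in this rectangle. Extending by $x_4=\pm\sqrt{25+w}$ as above gives infinitely many optimizers with a common fourth marginal.
\end{remark}

\section{Consequences for price bounds}

We now consider the two payoffs whose price bounds are approximated numerically in \cite[Section 5]{PH}.

\subsection{Example: Third moment of the sum}

\begin{proposition}
Let $\mu_X$ and $\mu_Y$ be uniform on $[-1,1]$ and $[-4,4]$. For each choice of sign, there is an absolutely continuous $\mu_Z$ for which the cost $\pm(x+y+z)^3$ has infinitely many optimizers.
\end{proposition}

\begin{proof}
Let $w=x+y$. Up to neutral functions, $(x+y+z)^3$ equals $9xy^2+3wz^2$, and $w^3$ equals $3xy^2$. So we may replace the cost by
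\[
H(w,z)=\pm(w^3+wz^2-300w)+20w^2 .
\]
This is convex in $w\in[-5,5]$, and $\partial_wH=0$ when $z^2=300-3w^2\mp40w$. A martingale coupling satisfying this relation attains the lower bound $\int\min_{|w|\le5}H(w,z)\,d\mu_Z$, so it is optimal. On $[-5,5]$, the right hand side of the relation is at least $25$ and has non-vanishing derivative.

Take the martingale coupling with density $1+3xy/16$ with respect to $\mu_X\otimes\mu_Y$. Add small multiples of \eqref{eq:s}, with $\zeta$ supported in $J_1\times J_2$, and extend each result by the two values of $z$ given by the relation, with martingale weights. As in Theorem \ref{thm:atoms}(b), the extensions share one absolutely continuous third marginal.
\end{proof}

In contrast, Theorem \ref{thm:main} gives uniqueness for $-(x+y+z)^3-a|y-x|$ whenever $\mu_X$ is non-atomic and $a$ exceeds a constant depending only on $J_3$. The same holds for $(x+y+z)^3-a|y-x|$, by reflecting all the variables.

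\subsection{Example: Basket of straddles}

Let $c_\ep=-|y-x|-|z-y|-\ep|z-x|$, with optimal value $P(\ep)$. The upper price of the basket is $-P(1)$.

\begin{proposition}\label{prop:straddle}
Let $\mu_X$ be non-atomic and let the third date be separated. For $0<\ep\le1$, the optimizer $\pi_\ep$ is unique and lies on four non-decreasing graphs. If the second date is also separated, then $\pi_\ep$ does not depend on $\ep$ and $P$ is affine on $[0,1]$. In that case the first-order approximation at $\ep=0$ gives the exact upper price.
\end{proposition}

\begin{proof}
The first assertion is Theorem \ref{thm:main} with $m=n=3$ and $k=0$. Assume now that both dates are separated. Call a martingale coupling of $(x_{i-1},x_i)$ \emph{non-decreasing} if, on a set of full measure, a larger $x_{i-1}$ is never paired with a smaller $x_i$ on the same side $X_i^\pm$.

Such a coupling maximizes the mean of $|x_i-x_{i-1}|$. This is contained in \cite{JS}, and we include a short proof. Given $a$, choose $p$ and $q$ in the convex hulls of $X_i^-$ and $X_i^+$ which separate, on each side, the targets of $\{x_{i-1}\le a\}$ from those of $\{x_{i-1}>a\}$. Let $\ell$ be affine with $\ell(p)=-1$ and $\ell(q)=1$. The inequality $\one_{x_{i-1}\le a}(\chi_i-\ell)(x_i)\le(\chi_i-\ell)^+(x_i)$ always holds, and it is almost surely an equality for our coupling. Since $\one_{x_{i-1}\le a}\ell(x_i)$ is neutral, the coupling maximizes the mean of $\one_{x_{i-1}\le a}\chi_i(x_i)$. Now integrate in $a$ and use $|x_i-x_{i-1}|=\chi_i(x_i)(x_i-x_{i-1})$.

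Under $\pi_\ep$, the law of $(x,y)$ lies on two non-decreasing graphs, one on each side, so it is non-decreasing. Take $h=(x,y)$ and $h'=(x',y')$ in $\Lambda_3$ on these graphs, with $y<y'$. If they lie on the same graph, then $x<x'$. Otherwise $y'-y>|J_1|\ge|x'-x|$. In both cases $d=y'-y+\ep(x'-x)>0$, and $c_\ep(h',\cdot)-c_\ep(h,\cdot)$ equals $d\chi_3$ plus a constant on $X_3$. Since $\chi_3$ satisfies \eqref{eq:cone} strictly, Lemma \ref{lem:exchange} gives \eqref{eq:mono} for this pair as before. So the law of $(y,z)$ is non-decreasing as well.

Every $\pi_\ep$ is therefore optimal for $c_0$. It follows that $\pi_\ep$ maximizes $\int|z-x|\,d\pi$ among the optimizers for $c_0$, so $\int|z-x|\,d\pi_\ep$ does not depend on $\ep$. Hence $\pi_1$ is optimal for every $\ep\in[0,1]$, and uniqueness gives $\pi_\ep=\pi_1$ for $\ep>0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCH} M.~Beiglb\"ock, A.~M.~G. Cox and M.~Huesmann. The geometry of multi-marginal Skorokhod embedding. \emph{Probability Theory and Related Fields}, 176:1045--1096, 2020.

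\bibitem{BHP} M.~Beiglb\"ock, P.~Henry-Labord\`ere and F.~Penkner. Model-independent bounds for option prices: a mass transport approach. \emph{Finance and Stochastics}, 17:477--501, 2013.

\bibitem{BJ} M.~Beiglb\"ock and N.~Juillet. On a problem of optimal transport under marginal martingale constraints. \emph{The Annals of Probability}, 44(1):42--106, 2016.

\bibitem{Carlier} G.~Carlier. On a class of multidimensional optimal transportation problems. \emph{Journal of Convex Analysis}, 10(2):517--529, 2003.

\bibitem{HOST} P.~Henry-Labord\`ere, J.~Ob{\l}\'oj, P.~Spoida and N.~Touzi. The maximum maximum of a martingale with given $n$ marginals. \emph{The Annals of Applied Probability}, 26(1):1--44, 2016.

\bibitem{HLT} P.~Henry-Labord\`ere and N.~Touzi. An explicit martingale version of the one-dimensional Brenier theorem. \emph{Finance and Stochastics}, 20(3):635--668, 2016.

\bibitem{HN} D.~Hobson and A.~Neuberger. Robust bounds for forward start options. \emph{Mathematical Finance}, 22(1):31--56, 2012.

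\bibitem{JS} B.~Jourdain and K.~Shao. Non-decreasing martingale couplings. arXiv:2305.00565, 2023.

\bibitem{NST} M.~Nutz, F.~Stebegg and X.~Tan. Multiperiod martingale transport. \emph{Stochastic Processes and their Applications}, 130(3):1568--1615, 2020.

\bibitem{Pass} B.~Pass. On the local structure of optimal measures in the multi-marginal optimal transportation problem. \emph{Calculus of Variations and Partial Differential Equations}, 43:529--536, 2012.

\bibitem{PH} B.~Pass and J.~Hiew. Remarks on multi-period martingale optimal transport. arXiv:2506.05505, 2025.

\bibitem{Sester} J.~Sester. A multi-marginal c-convex duality theorem for martingale optimal transport. arXiv:2305.03344, 2023.

\bibitem{Topkis} D.~M. Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research}, 26(2):305--321, 1978.

\end{thebibliography}

\end{document}
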